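# Minimax-Optimal High-Probability First-Order Regret with Best-of-Both-Worlds Guarantees in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order regret bounds that hold with high probability in $K$-armed bandits. Zhang (2026) obtained the optimal first-order pseudo-regret $O(\sqrt{KL^\star}+K)$, where $L^\star$ is the cumulative loss of the best arm, together with logarithmic stochastic regret. That work left high-probability guarantees open. We determine the minimax first-order regret at confidence $1-\delta$ against oblivious adversaries, up to universal constants. With $\Lambda\asymp\log(1/\delta)$, it is the minimum of the horizon $T$ and
$$
K+\min\Big\{KL^\star,\ \sqrt{KL^\star\Lambda}+\frac{K\Lambda}{\log(e+K\Lambda/L^\star)}\Big\}.
$$
An efficient algorithm attains this rate without knowing $L^\star$ or $T$. It modifies Tsallis FTRL so that an arm loses probability more slowly once it falls below its record low. For i.i.d. losses with means $\mu_i$, gaps $\Delta_i$ and a unique best arm $i^\star$, the same algorithm has pseudo-regret $O\big((\Lambda+\log\log T)\sum_{i\ne i^\star}\mu_i\log T/\Delta_i\big)$. Its tail bound also holds for each fixed comparator against adaptive adversaries, and under this requirement the factor $\Lambda+\log\log T$ is necessary.

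## 1 Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and sees the loss of that arm alone. The best worst-case pseudo-regret over $T$ rounds has order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2010). First-order bounds replace $T$ by the loss $L^\star$ of the best arm. Zhang (2026) recently gave an efficient algorithm with the optimal first-order bound $O(\sqrt{KL^\star}+K)$. The same algorithm has pseudo-regret $O(\sum_{i\ne i^\star}\log T/\Delta_i)$ on i.i.d. losses.

These guarantees concern expectations. Since regret can be negative, they say little about a single run, and the regret of FTRL algorithms can have variance of order $T^2$ (Pogodin and Lattimore, 2020). Existing high-probability results fall short in one of two ways. The bound $O(\sqrt{KT\log(1/\delta)})$ of Audibert and Bubeck (2010, Theorem 18) does not improve when $L^\star$ is small. The first-order bounds of Lykouris et al. (2018) and Lee et al. (2020) carry extra logarithms of $K$ or $T$. This raises the following question.

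> *What is the optimal first-order regret at a given confidence level, and can one algorithm attain it while still adapting to stochastic losses?*

We answer both parts. Let $\Lambda\triangleq4+\log(1/\delta)$ and
$$
r_\delta(L)\triangleq K+\min\Big\{KL,\ \sqrt{KL\Lambda}+\frac{K\Lambda}{\log(e+K\Lambda/L)}\Big\},\qquad r_\delta(0)\triangleq K .
$$
Our main result, in Section 3, is an algorithm whose realized regret is $O(r_\delta(L^\star))$ with probability $1-\delta$. A lower bound matches it for all $K$, $T$, $L^\star$ and $\delta\le1/100$, including the lower-order terms. We also give a variant that does not take $\delta$ as input. It keeps the pseudo-regret $O(\sqrt{KL^\star}+K)$ of Zhang (2026, Theorem 3.1) and adds a tail bound at every confidence level.

In Section 4 we show that the main algorithm also adapts to i.i.d. losses. Its bound there has an additional factor $\Lambda+\log\log T$ compared with that of Zhang (2026), and we show that our tail guarantee forces this factor. In particular, no sharper analysis of Zhang's algorithm could give our main theorem.

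### 1.1 Related work

First-order pseudo-regret bounds with logarithmic overhead were proved by Allenberg et al. (2006), Neu (2015a) and Pogodin and Lattimore (2020), among others. Bubeck and Sellke (2020) removed the overhead from the leading term non-constructively, given a bound on $L^\star$. Zhang (2026) did so with an explicit algorithm. We take two ideas from that paper: subtracting offsets proportional to $\sqrt{x_i}$ from the Tsallis probabilities $x_i$ before sampling, and tuning the learning rate by the learner's cumulative loss.

High-probability bounds usually rely on biased estimators (Auer et al., 2002), such as implicit exploration (Kocák et al., 2014; Neu, 2015b). Lykouris et al. (2018) combine implicit exploration with the freezing of unlikely arms. Lee et al. (2020) cancel the estimation error with a negative regret term created by increasing learning rates, a device of Agarwal et al. (2017). Our negative term serves the same purpose. It comes from a potential involving a running maximum, in the spirit of Azéma and Yor (1979). High-probability lower bounds are due to Gerchinovitz and Lattimore (2016). Bacchiocchi et al. (2026) show that an extra $\log K$ is needed when the adversary is adaptive and the comparator is chosen in hindsight.

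Best-of-both-worlds guarantees begin with Bubeck and Slivkins (2012), whose bounds hold with high probability and lose polylogarithmic factors. Tsallis-INF is optimal for pseudo-regret in both environments, and we use its self-bounding analysis (Zimmert and Seldin, 2021). Ito et al. (2022) give variance-dependent refinements in expectation. Auer and Chiang (2016) showed that logarithmic stochastic regret conflicts with small expected regret against adaptive adversaries. Our stochastic lower bound builds on their idea of improving an arm while it is rarely sampled.

## 2 Preliminaries

There are $K\ge2$ arms. In round $t$ the adversary chooses $\ell_t\in[0,1]^K$, possibly depending on the past and on private randomness. The learner draws $I_t$ from a distribution $q_t$ determined by its past observations, and it suffers and observes $c_t\triangleq\ell_{t,I_t}$. Define
$$
S_{T,k}\triangleq\sum_{t=1}^T\ell_{t,k},\qquad R_{T,k}\triangleq\sum_{t=1}^Tc_t-S_{T,k},\qquad R_T\triangleq\max_kR_{T,k}.
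$$
Let $L_{T,k}\triangleq\mathbb E[S_{T,k}]$ and $L^\star\triangleq\min_kL_{T,k}$. The pseudo-regrets are $\mathsf{Reg}_{T,k}\triangleq\mathbb E[R_{T,k}]$ and $\mathsf{Reg}_T\triangleq\max_k\mathsf{Reg}_{T,k}$. An *oblivious* adversary is a deterministic loss sequence.

In the stochastic environment the $\ell_t$ are i.i.d. with means $\mu_i$, a unique best arm $i^\star$, and gaps $\Delta_i\triangleq\mu_i-\mu_{i^\star}$. Then $\mathsf{Reg}_T=\mathbb E\sum_t\langle q_t,\Delta\rangle$.

**Notation.** We write $\mathbb E_t$ for expectation over $I_t$ given the past and $\ell_t$. Also $[a]_+\triangleq\max\{a,0\}$ and $\log_+a\triangleq[\log a]_+$. Constants in $O(\cdot)$ are universal, and we have not optimized them. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

## 3 Optimal High-Probability First-Order Regret via Record Depths

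Section 3.1 explains the design informally. Section 3.2 gives the algorithm and its guarantees, and Section 3.3 proves the main theorem.

### 3.1 From Tsallis FTRL to Record Depths

Call $v_i=x_i^{-1/2}$ the *depth* of an arm with probability $x_i$. With a fixed learning rate $\eta$, Tsallis FTRL is the update $v_i\leftarrow v_i+\eta\hat\ell_i-\lambda$, where $\lambda$ normalizes the probabilities.

Consider an *epoch*, meaning a period in which the learner's cumulative loss grows by a constant factor. If the comparator reaches depth $v$, its estimation error in the epoch can be of order $v/\eta$. For $v\gg\sqrt K$ this is far above the target $\sqrt K/\eta$. A uniform exploration offset would control the error, but it would cause polynomial stochastic regret. We make three changes instead.

1. Each arm keeps a *record depth* $m_i\ge v_i$ and sinks at half speed beyond it. The comparator's record then enters the regret bound with a negative sign.
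2. Depths and records shrink as the learner's loss grows. This renews the negative term in every epoch.
3. Very deep arms get slightly more probability than $v^{-2}$. An early epoch matters only if the comparator was very deep in it, so this makes the failure probabilities of the epochs summable.

### 3.2 Deriving the Algorithm

For $v>0$ let
$$
w(v)\triangleq1+\frac2\Lambda\log\Big(1+\log_+\frac v{\sqrt K}\Big),\qquad f(v)\triangleq\frac{w(v)}{v^2},\qquad g(v)\triangleq\frac{w(v)}v .
$$
The analysis also uses $\varphi(v)\triangleq\int_v^\infty f$ and $\psi(v)\triangleq\int_1^v(1-f)$. The function $w$ is nondecreasing and equals $1$ on $(0,\sqrt K]$. Since $\Lambda\ge4$, the ratio $w(v)/\sqrt v$ is nonincreasing. These properties give the following facts.

- **(F1)** $f$ and $g$ are strictly decreasing, $f(1)=1$ and $f(\sqrt K)=1/K$. For $\theta\in(0,1]$ we have $f(\theta v)\le f(v)/\theta^2$, and hence $\varphi(\theta v)\le\varphi(v)/\theta$.
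- **(F2)** $\varphi(v)\le w(v)v^{-1/2}\int_v^\infty u^{-3/2}du=2g(v)$.
- **(F3)** $\psi(v)=v+\varphi(v)-1-\varphi(1)$ is convex and $\psi(1)=0$. On $[1,\infty)$ it is nondecreasing and $1$-Lipschitz, with $v-3\le\psi(v)\le v$.
- **(F4)** If $\sum_if(v_i)=1$, then $\sum_ig(v_i)\le2\sqrt K$. This follows from $g(v)\le\sqrt Kf(v)+1/\sqrt K$.

A *state* is a pair of positive vectors $v\le m$. It is *normalized* if $\sum_if(v_i)=1$, which forces every $v_i>1$. Write $H_k\triangleq\sum_{i\ne k}g(v_i)$ and $H\triangleq\min_kH_k$. The algorithm uses three operations on the state.

**Move$(y)$**, for $y\in\mathbb R^K$. Let $h_i(z)\triangleq\min\{z,(z+m_i)/2\}$. Find $\lambda<\min_i(v_i+y_i)$ such that
$$\sum_if\big(h_i(v_i+y_i-\lambda)\big)=1.$$
The sum increases strictly and continuously from $0$ to $\infty$ in $\lambda$, so there is exactly one solution. The new state is $v_i'=h_i(v_i+y_i-\lambda)$ and $m_i'=\max\{m_i,v_i'\}$.

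**Play$(\varepsilon,\eta)$.** Set
$$
x_i=f(v_i),\quad \rho_i=\varepsilon\min\{g(v_i),H\},\quad Z=\sum_i[x_i-2\rho_i]_+,\quad q_i=\frac{[x_i-2\rho_i]_+}Z .
$$
Draw $I\sim q$, form $\hat\ell_i=\ell_i\mathbb I\{I=i\}/(q_i+\rho_i)$, and apply Move$(\eta\hat\ell)$. The conditional mean of $\hat\ell_i$ is at most $\ell_i$.

**Shrink$(\theta)$.** Replace every coordinate $z$ of $v$ and of $m$ by $1+\theta(z-1)$, then apply Move$(0)$.

> **Algorithm 1: Tsallis updates with record depths**
>
> *Input:* $K$ and $\delta\in(0,1)$. Let $\beta=2^{14}\Lambda$ and $\varepsilon_0=1/(100\sqrt K)$.
>
> 1. Set $v_i=m_i=\sqrt K$ for all $i$.
> 2. *Warm-up.* Repeat Play$(\varepsilon_0,\varepsilon_0/8)$ until the learner's total loss is at least $K\Lambda$.
> 3. Reset $v_i=m_i=\sqrt K$ for all $i$, and set $n_1=10^4K\beta$.
> 4. *Main phase.* For $t=1,2,\dots$:
>    - Set $\varepsilon_t=\sqrt{\beta/n_t}$ and $\eta_t=1/\sqrt{\beta n_t}$, and run Play$(\varepsilon_t,\eta_t)$.
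>    - Set $n_{t+1}=n_t+c_t$ and run Shrink$(n_t/n_{t+1})$.

Each round solves at most two monotone scalar equations, at cost $O(K)$ per bisection step. The analysis assumes exact solutions. The warm-up is needed only for the optimal lower-order terms.

**Theorem 3.1.** *Fix any adaptive adversary, any arm $k$ and any $L\ge0$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
R_{T,k}=O\big(r_\delta(L)\big)\quad\text{for all }T\text{ with }S_{T,k}\le L .
$$
*In particular, against an oblivious adversary and for each $T$, with probability at least $1-\delta$,*
$$R_T=O\big(r_\delta(L^\star)\big)=O\big(\sqrt{KL^\star\Lambda}+K\Lambda\big).$$
*Against any adaptive adversary, we also have $\mathsf{Reg}_{T,k}=O(\sqrt{KL_{T,k}\Lambda}+K\Lambda)$.*

The number $L$ is deterministic, but the algorithm does not know it. To compete with the best arm in hindsight against an adaptive adversary, use $\delta/K$ in place of $\delta$ and take a union bound.

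The next theorem shows that the rate is optimal.

**Theorem 3.2.** *There is a universal $c>0$ with the following property. Let $K\ge2$, $0<\delta\le1/100$ and $0\le L\le T$. For every algorithm, even one that knows these parameters, some loss sequence with $L^\star\le L$ gives $\mathbb P\big(R_T\ge c\min\{T,r_\delta(L)\}\big)>\delta$.*

If only the adversarial guarantee is wanted, the confidence level need not be an input.

**Theorem 3.3.** *A variant of Algorithm 1 whose only input is $K$ has $\mathsf{Reg}_{T,k}=O(\sqrt{KL_{T,k}}+K)$. For every adaptive adversary, arm $k$, $L\ge0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ it also satisfies*
$$
R_{T,k}=O\big(\sqrt{KL}\log(e/\alpha)+K\log^2(e/\alpha)\big)\quad\text{for all }T\text{ with }S_{T,k}\le L.
$$

A leading term linear in $\log(1/\alpha)$ is unavoidable for algorithms with $O(\sqrt{KT})$ expected regret (Gerchinovitz and Lattimore, 2016, Theorem 2). Theorems 3.2 and 3.3 are proved in Appendix A.

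### 3.3 Proof of Theorem 3.1

We first study the main phase, conditionally on the history at its start. In Lemmas 3.4 and 3.5, rounds, losses and regret are counted from that start. We write $(v_t,m_t)$ for the state at the beginning of round $t$, and $H_{t,k}$ for its value of $H_k$. The first lemma is deterministic and is proved in Appendix A.1.

**Lemma 3.4.** *Fix an arm $k$. The following hold on every realization of the main phase.*

1. *For every $T$,*
$$
\sum_{t=1}^T(c_t-\hat\ell_{t,k})\le600K\beta+20\sum_{t=1}^T\varepsilon_tc_tH_{t,k}-V_T,
$$
*where*
$$
V_T\triangleq\frac{\psi(m_{T+1,k})}{\eta_{T+1}}+\sum_{t=1}^T\frac{\eta_t-\eta_{t+1}}{\eta_t^2}\,\psi(m_{t,k})\ge0 .
$$
2. *$1<v_{t,k}\le m_{t,k}\le1/\varepsilon_t$, and $\Gamma_t\triangleq(m_{t,k}-1)/\eta_t^2$ is nondecreasing in $t$.*
3. *$\hat\ell_{t,k}\le\min\{2/f(v_{t,k}),\ 1/(\varepsilon_tg(v_{t,k}))\}$.*
4. *For $s\le\tau$, $\ \sum_{t=s}^\tau\eta_t\hat\ell_{t,k}\le3/\varepsilon_\tau+6\sum_{t=s}^\tau\eta_tc_t$.*

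We have $c_t/\sqrt{n_t}\le3(\sqrt{n_{t+1}}-\sqrt{n_t})$ and $600K\beta=6\sqrt{K\beta n_1}$. Hence part 1 and (F4) give
$$
\sum_{t=1}^T(c_t-\hat\ell_{t,k})\le126\sqrt{K\beta n_{T+1}}-V_T. \tag{1}
$$
The central step is to show that $V_T$ pays for the estimation error. Let $N_j\triangleq4^jn_1$.

**Lemma 3.5.** *Fix an arm $k$ and an integer $J\ge0$. With probability at least $1-\delta/2$, we have $R_{T,k}\le300\sqrt{K\beta N_J}$ for all $T$ with $n_T<4N_J$.*

**Proof.** Epoch $j$ is the set of rounds with $N_j\le n_t<4N_j$. Whether round $t$ belongs to it is known before round $t$. Put $\bar\eta_j\triangleq(\beta N_j)^{-1/2}$, so that $\bar\eta_j/2<\eta_t\le\bar\eta_j$ in epoch $j$. For $0\le j\le J$ define
$$
u_j\triangleq\sqrt Ke^{(J-j)/2},\qquad b_j\triangleq\beta w(u_j)=2^{14}\Big(\Lambda+2\log\big(1+\tfrac{J-j}2\big)\Big).
$$
For $t$ in epoch $j$ let
$$
W_t\triangleq\frac{2u_j}{\bar\eta_j}+\bar\eta_j\Gamma_t,\qquad Y_t\triangleq\frac{\hat\ell_{t,k}}{W_t}.
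$$
Within an epoch, $W_t$ is predictable and nondecreasing.

*Step 1: pathwise bounds on $Y_t$.* The number $\omega\triangleq\eta_tW_t$ satisfies $\omega\ge u_j+m_{t,k}-1\ge\max\{u_j,v_{t,k}\}$. We use Lemma 3.4(3), the monotonicity of $f,g,w$, and $\varepsilon_t=\beta\eta_t$ to obtain
$$
Y_t\le\frac1{\varepsilon_tg(\omega)W_t}=\frac1{\beta w(\omega)}\le\frac1{b_j},\qquad
Y_t^2\le\frac{2\hat\ell_{t,k}}{f(\omega)W_t^2}=\frac{2\eta_t^2\hat\ell_{t,k}}{w(\omega)}\le\frac{2\beta\bar\eta_j}{b_j}\,\eta_t\hat\ell_{t,k}.
$$
In epoch $j$ we have $1/\varepsilon_t\le2\bar\eta_jN_j$, and the learner's total loss in the epoch is at most $4N_j$. By Lemma 3.4(4), $\sum\eta_t\hat\ell_{t,k}\le30\bar\eta_jN_j$ over every initial segment of the epoch. Therefore $\sum Y_t^2\le60/b_j$ over every such segment.

*Step 2: concentration.* Let $\kappa=b_j/2^{10}$. The inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$ gives, for either sign,
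$$
\mathbb E_t\exp(\pm\kappa Y_t-\kappa^2Y_t^2)\le\exp(\pm\kappa\,\mathbb E_tY_t).
$$
Let $M_\tau$ be the sum of $Y_t-\mathbb E_tY_t$ over the rounds $t\le\tau$ of epoch $j$. By Ville's inequality and Step 1, with probability at least $1-2\exp(-b_j/2^{14})$,
$$
|M_\tau|\le\frac{60\kappa}{b_j}+\frac{b_j}{2^{14}\kappa}\le\frac18\quad\text{for all }\tau.
$$
Summed over $j\le J$, the failure probabilities are at most $2e^{-\Lambda}\sum_{i\ge0}(1+i/2)^{-2}\le6e^{-\Lambda}\le\delta/2$. Assume from now on that no failure occurs.

Fix $T$ with $n_T<4N_J$. For each epoch $j$ that has started by round $T$, let $\tau_j$ be its last round up to $T$. Summation by parts bounds $\sum W_t(Y_t-\mathbb E_tY_t)$ over this part of the epoch by $2W_{\tau_j}\max_\tau|M_\tau|\le W_{\tau_j}/4$. Since $\mathbb E_t\hat\ell_{t,k}\le\ell_{t,k}$ and $\sum_{i\ge0}(\sqrt e/2)^i\le6$,
$$
\sum_{t=1}^T(\hat\ell_{t,k}-\ell_{t,k})\le\sum_j\Big(\frac{u_j}{2\bar\eta_j}+\frac{\bar\eta_j\Gamma_{\tau_j}}4\Big)\le3\sqrt{K\beta N_J}+\sum_j\frac{\bar\eta_j\Gamma_{\tau_j}}4. \tag{2}
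$$

*Step 3: cancellation.* By (F3), $\psi(m)\ge(m-1)-2$. Also $(\eta_t-\eta_{t+1})/\eta_t^2\le1/\eta_{t+1}-1/\eta_t$. Hence
$$
V_T+\frac4{\eta_{T+1}}\ge\eta_{T+1}\Gamma_{T+1}+\sum_{t=1}^T(\eta_t-\eta_{t+1})\Gamma_t=\int_0^{\eta_1}\Gamma(z)\,dz .
$$
Here $\Gamma(z)\triangleq\Gamma_t$ on $(\eta_{t+1},\eta_t]$ for $t\le T$, and $\Gamma(z)\triangleq\Gamma_{T+1}$ on $(0,\eta_{T+1}]$.

Since $\Gamma_t$ is nondecreasing and $\eta_{\tau_j}>\bar\eta_j/2$, we have $\Gamma(z)\ge\Gamma_{\tau_j}$ on $(\bar\eta_j/4,\bar\eta_j/2]$. These intervals are disjoint, so the integral is at least the last sum in (2). Adding (1) and (2), and using $n_{T+1}\le5N_J$, gives
$$
R_{T,k}\le130\sqrt{K\beta n_{T+1}}+3\sqrt{K\beta N_J}\le300\sqrt{K\beta N_J}.\qquad\blacksquare
$$

**Proof of Theorem 3.1.** *Main phase.* Let $J$ be the smallest integer with $N_J\ge L+300^2K\beta$. Then $N_J\le4(L+300^2K\beta)$ and $300\sqrt{K\beta N_J}\le N_J$. On the event of Lemma 3.5, if $n_T<4N_J$ and $S_{T,k}\le L$, then
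$$
n_{T+1}=n_1+S_{T,k}+R_{T,k}\le3N_J. \tag{3}
$$
By induction, $n_T<4N_J$ for every $T$ with $S_{T,k}\le L$. So with probability at least $1-\delta/2$, the regret of the main phase is $O(\sqrt{KL\Lambda}+K\Lambda)$ for as long as arm $k$ has lost at most $L$.

*Warm-up.* Fix a time at which arm $k$ has lost at most $L$ in total. Let $A$ be the learner's warm-up loss up to that time, and let $X$ be the sum of the warm-up estimates $\hat\ell_{t,k}$ up to that time. Put $D\triangleq5000K$. Corollary A.3 gives
$$
A\le2X+9600K,\qquad\hat\ell_{t,k}\le D\ell_{t,k}.
$$
Thus $A=O(K+KL)$ on every realization.

If $L>0$, let $s=\log(e+K\Lambda/L)$. By convexity,
$$\mathbb E_t\exp(s\hat\ell_{t,k}/D)\le\exp\big((e^s-1)\ell_{t,k}/D\big).$$
By Ville's inequality, with probability at least $1-e^{-\Lambda}\ge1-\delta/2$, at all such times
$$
X\le\frac{(e^s-1)L+D\Lambda}s\le2L+\frac{5001K\Lambda}s .
$$
If $L\le K\Lambda$, then $L\le\sqrt{KL\Lambda}$, and the two bounds together give $A=O(r_\delta(L))$.

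*Combining the phases.* The total regret is at most $A$ plus the regret of the main phase.

- If $L\le K\Lambda$, the main phase contributes $O(K\Lambda)$. It starts only if $A\ge K\Lambda$, so the total is $O(A)=O(r_\delta(L))$.
- If $L>K\Lambda$, then $A\le K\Lambda+1$ and the total is $O(\sqrt{KL\Lambda})$. This is $O(r_\delta(L))$ because $\sqrt{KL\Lambda}\le L\le KL$.

For an oblivious adversary, take $k$ to be a best arm and $L=L^\star$.

*Pseudo-regret.* Let $\bar R$ be the expected regret of the main phase against $k$. Taking expectations in (1) and using Jensen's inequality gives $\bar R\le126\sqrt{K\beta(n_1+L_{T,k}+\bar R)}$. Hence $\bar R=O(\sqrt{KL_{T,k}\Lambda}+K\Lambda)$. The warm-up adds at most $K\Lambda+1$. $\blacksquare$

## 4 Near-Logarithmic Regret in the Stochastic Environment

We now show that Algorithm 1, with no change of tuning, adapts to i.i.d. losses.

**Theorem 4.1.** *Suppose the loss vectors are i.i.d. with a unique best arm. For every $T\ge3$, Algorithm 1 satisfies*
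$$
\mathsf{Reg}_T=O\Big((\Lambda+\log\log T)\sum_{i\ne i^\star}\frac{\mu_i\log T}{\Delta_i}\Big).
$$

A tail bound much weaker than that of Theorem 3.1 already forces the first factor. The following is proved in Appendix B.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Fix independent Bernoulli arms with means in $[1/3,1/2]$ and a unique best arm. Let $T$ be large enough in terms of this instance, and let $\delta\in[1/T,1/8]$. Suppose an algorithm satisfies $\mathbb P(R_{T,k}\ge T^{2/3})\le\delta$ for every arm $k$ and every adaptive adversary. Then on this instance*
$$
\mathsf{Reg}_T\ge c\log\Big(\frac{\log T}\delta\Big)\sum_{i\ne i^\star}\frac{\log T}{\Delta_i}.
$$

Algorithm 1 meets the hypothesis for large $T$, by Theorem 3.1 with $L=T$. So Theorem 4.1 is tight on these instances. An algorithm with $O(\log T)$ stochastic regret, such as that of Zhang (2026), violates the hypothesis for large $T$ even at $\delta=1/8$.

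**Proof of Theorem 4.1.** The warm-up costs at most $K\Lambda+1$. Condition on the history at its end. Let $\bar R=\mathbb E\sum_t\langle q_t,\Delta\rangle$ be the pseudo-regret of the remaining rounds, of which there are at most $T$. Lemma 3.4(1) with $k=i^\star$ gives
$$
\bar R\le600K\beta+20\,\mathbb E\sum_t\varepsilon_t\big(\mu_{i^\star}+\langle q_t,\Delta\rangle\big)H_{t,i^\star}.
$$
By (F4) and $\varepsilon_t\le\varepsilon_0$, we have $20\varepsilon_tH_{t,i^\star}\le2/5$. Therefore
$$
\tfrac35\bar R\le600K\beta+\mathbb E\sum_t\sum_{i\ne i^\star}20\mu_{i^\star}\varepsilon_tg(v_{t,i}). \tag{4}
$$

By Lemma 3.4(2), $w(v_{t,i})\le\bar w\triangleq w\big(\sqrt{K(10^4+T)}\big)$, and $\beta\bar w=O(\Lambda+\log\log T)$. Write $g=g(v_{t,i})$. Since $Z\le1$, we have $q_{t,i}\ge g^2/\bar w-2\varepsilon_tg$, and so $g\le\sqrt{\bar wq_{t,i}}+2\varepsilon_t\bar w$. The AM-GM inequality now gives
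$$
20\mu_{i^\star}\varepsilon_tg\le\frac{\Delta_iq_{t,i}}2+\frac{200\bar w\mu_{i^\star}^2\varepsilon_t^2}{\Delta_i}+40\bar w\mu_{i^\star}\varepsilon_t^2\le\frac{\Delta_iq_{t,i}}2+200\bar w\,\frac{\mu_i}{\Delta_i}\,\mu_{i^\star}\varepsilon_t^2 .
$$
The mean of $c_t$ given the past is at least $\mu_{i^\star}$, so
$$
\mathbb E\sum_t\mu_{i^\star}\varepsilon_t^2\le\beta\,\mathbb E\sum_t\frac{c_t}{n_t}\le2\beta\log\Big(1+\frac T{n_1}\Big)\le2\beta\log T .
$$
Substituting both bounds into (4) yields
$$
\frac{\bar R}{10}\le600K\beta+400\beta\bar w\log T\sum_{i\ne i^\star}\frac{\mu_i}{\Delta_i}.
$$
The terms of order $K\Lambda$ are absorbed because $\mu_i/\Delta_i\ge1$. $\blacksquare$

**Remark.** This proof and the pseudo-regret bound of Theorem 3.1 remain valid with $w\equiv1$, in which case $\bar w=1$. With that choice and constant $\delta$, they recover both theorems of Zhang (2026). The growth of $w$ is used only for the union bound in Lemma 3.5.

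## 5 Conclusion

We determined the minimax high-probability first-order regret of multi-armed bandits up to universal constants. One efficient algorithm attains it without knowing $L^\star$ or $T$, and its stochastic regret has the best dependence on $T$ and $\delta$ that its tail guarantee allows. The proof of Theorem 4.2 uses an adaptive adversary. We do not know whether the $\log\log T$ term is needed if the tail bound is required only against oblivious adversaries.

## A Omitted Details in Section 3

### A.1 Proof of Lemma 3.4

Fix an arm $k$ and define the potential
$$
P(v,m)\triangleq\psi(v_k)+\psi(m_k)+\sum_{i\ne k}\big(\varphi(v_i)+\varphi(m_i)\big).
$$
By (F2)–(F4), every normalized state satisfies
$$
\psi(m_k)\le P\le2m_k+8\sqrt K. \tag{5}
$$
The initial state satisfies $P\le2\sqrt K+4Kg(\sqrt K)=6\sqrt K$. We bound the effect of each operation on $P$.

**Lemma A.1.** *If Move$(y)$ takes $(v,m)$ to $(v',m')$ with multiplier $\lambda$, then*
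$$
y_k-\lambda-\sum_if(v_i)(y_i-\lambda)\le P(v',m')-P(v,m)\le y_k-\sum_if(v_i')y_i .
$$

**Proof.** On either branch of $h_i$ we have $v_i'+m_i'=v_i+m_i+y_i-\lambda$. Let $G_i(z)=\varphi(z)+\varphi(m_i)$ for $z\le m_i$, and $G_i(z)=2\varphi((z+m_i)/2)$ for $z\ge m_i$. Its derivative $-f(h_i(z))$ is increasing, so $G_i$ is convex. By (F3),
$$
P(v',m')-P(v,m)=y_k-\lambda+\sum_i\big(G_i(v_i+y_i-\lambda)-G_i(v_i)\big).
$$
By convexity, the $i$-th summand is at least $-f(v_i)(y_i-\lambda)$ and at most $-f(v_i')(y_i-\lambda)$. The claim follows since $\sum_if(v_i')=1$. $\blacksquare$

In a normalized state, call an arm $a$ of smallest depth the *leader*. Then $v_a\le\sqrt K$, $H=H_a$, and $g(v_i)\le H$ for all $i\ne a$. So in Play with $\varepsilon\le\varepsilon_0$,
$$
0\le1-Z\le2\sum_i\rho_i\le4\varepsilon H\le4\varepsilon H_k\le0.08. \tag{6}
$$

**Lemma A.2.** *Run Play$(\varepsilon,\eta)$ from a normalized state with $\varepsilon\le\varepsilon_0$ and $\eta\le\varepsilon/8$. Larger offsets $\rho_i\ge\varepsilon\min\{g(v_i),H\}$ are allowed, provided $Z>0$. Let $c=\ell_I$ and let $(v^+,m^+)$ be the new state. Then:*

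- *(a) $v_I\le1/(2\varepsilon)$ and $\hat\ell_I\le2c/f(v_I)\le c/(\varepsilon g(v_I))$.*
- *(b) $m_i^+\le\max\{m_i,1/\varepsilon\}$ and $g(v_i^+)\le2g(v_i)$ for every $i$.*
- *(c) $\eta(\hat\ell_k-2c)\le P(v^+,m^+)-P(v,m)\le\eta(\hat\ell_k-Zc)$.*

**Proof.** *Part (a).* Arm $I$ has positive probability, so $x_I>2\rho_I$. If $I$ is not the leader, this gives $f(v_I)>2\varepsilon g(v_I)$, that is, $v_I<1/(2\varepsilon)$. If $I$ is the leader, then $v_I\le\sqrt K\le1/(2\varepsilon)$. Also $q_I+\rho_I\ge x_I-\rho_I\ge x_I/2$, which proves (a).

*Part (b).* Put $z=\eta\hat\ell_I$. By (a) and $g(v)\ge1/v$, we have $z\le2\eta/x_I$ and $z\le v_I/8$. The multiplier lies in $[0,z]$, since otherwise all depths would move strictly in the same direction. Each $h_i$ is increasing and $1$-Lipschitz, with $h_i(v_i)=v_i$. Hence
$$
v_I\le v_I^+\le v_I+z,\qquad v_i-z\le v_i^+\le v_i\quad(i\ne I).
$$
This proves the bound on $m^+$, and it shows that $g(v_I^+)\le g(v_I)$.

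Write $x_i^+=f(v_i^+)$. For $i\ne I$ with $v_i\ge v_I$, we have $x_i\le x_I$ and $z/v_i\le1/8$. By (F1) and the inequality $(1-u)^{-2}\le1+4u$ on $[0,1/4]$,
$$
x_i^+-x_i\le\frac{4zx_i}{v_i}\le\min\Big\{x_i,\frac{8\eta}{v_i}\Big\}\le\min\{x_i,\varepsilon g(v_i)\}. \tag{7}
$$
For $v_i<v_I$, conservation of probability gives $x_i^+-x_i\le x_I\le x_i$. So $g(v_i^+)=v_i^+x_i^+\le2g(v_i)$ for every $i\ne I$, which proves (b).

*Part (c).* By (F1) and $(1+u)^{-2}\ge1-2u$,
$$x_I-x_I^+\le\frac{2zx_I}{v_I}\le\frac{4\eta}{v_I}\le\varepsilon g(v_I).$$
If $I$ is the leader, summing (7) also gives $x_I-x_I^+\le\varepsilon H$. So whether or not $I$ is the leader,
$$
x_I^+\ge x_I-\rho_I=Zq_I+\rho_I\ge Z(q_I+\rho_I).
$$
Therefore $x_I^+\hat\ell_I\ge Zc$, while $x_I\hat\ell_I\le2c$ by (a). Lemma A.1 and $\sum_ix_i=1$ now give (c). $\blacksquare$

**Corollary A.3.** *In the warm-up, $\hat\ell_{t,k}\le5000K\ell_{t,k}$. Over any initial segment of the warm-up, $\sum c_t\le2\sum\hat\ell_{t,k}+9600K$.*

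**Proof.** By Lemma A.2(a), $\hat\ell_I\le2cv_I^2\le c/(2\varepsilon_0^2)=5000Kc$. For the second claim, sum the upper bound in Lemma A.2(c) and use $Z\ge1/2$ and $P\ge0$. The initial potential contributes at most $6\sqrt K/(\varepsilon_0/8)=4800K$. $\blacksquare$

**Lemma A.4.** *Let $(v,m)$ be normalized with $\max_im_i\le M$, and let $\theta\in[3/4,1]$. Write $P(v,m)=Q+Q'$ with $Q=\psi(v_k)+\psi(m_k)$. The state $(v',m')$ after Shrink$(\theta)$ satisfies $\max_im_i'\le M$, $\ m_k'-1\ge\theta(m_k-1)$, and*
$$
P(v,m)-4(1-\theta)M\le P(v',m')\le\theta Q+Q'/\theta .
$$

**Proof.** Let $(\tilde v,\tilde m)$ be the state just before Move$(0)$. Since $\tilde v\le v$, the multiplier equals $-s$ for some $s\ge0$. The slopes of $h_i$ are at least $1/2$, so
$$v_i'\ge\tilde v_i+s/2\ge v_i-(1-\theta)(M-1)+s/2.$$
Both $v$ and $v'$ are normalized, which forces $s\le2(1-\theta)(M-1)$. Thus $\tilde m_i\le m_i'\le\tilde m_i+s/2\le M$, which proves the claims about $m'$.

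Next, $\psi(1+\theta(z-1))\le\theta\psi(z)$ by convexity, and $\varphi(1+\theta(z-1))\le\varphi(\theta z)\le\varphi(z)/\theta$ by (F1). By Lemma A.1, Move$(0)$ does not increase $P$. This proves the upper bound.

For the lower bound, $P(\tilde v,\tilde m)\ge P(v,m)-2(1-\theta)M$, because $\varphi$ is decreasing and $\psi$ is $1$-Lipschitz on $[1,\infty)$. By Lemma A.1, Move$(0)$ lowers $P$ by at most $s(\sum_if(\tilde v_i)-1)\le s(\theta^{-2}-1)\le s$. $\blacksquare$

**Proof of Lemma 3.4.** Let $\theta_t=n_t/n_{t+1}=\eta_{t+1}^2/\eta_t^2$. Lemmas A.2 and A.4 apply in every round. Part 2 follows from them by induction, with $M=1/\varepsilon_t$, since $1/\varepsilon_t$ is nondecreasing. The induction also gives $\max_im_{t+1,i}\le1/\varepsilon_t$. Part 3 is Lemma A.2(a).

Write $P_t=P(v_t,m_t)$. Let $P_t^+=Q_t+Q_t'$ be the potential after Play, split as in Lemma A.4. Then $Q_t\ge\psi(m_{t,k})$. By (F2) and Lemma A.2(b), $Q_t'\le8H_{t,k}$. Moreover $\theta_t^{-3/2}-1\le2c_t/n_t$ and $1/(n_t\eta_t)=\varepsilon_t$. Hence
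$$
\frac{P_{t+1}}{\eta_{t+1}}\le\frac{\theta_t^{1/2}Q_t+\theta_t^{-3/2}Q_t'}{\eta_t}\le\frac{P_t^+}{\eta_t}-\frac{\eta_t-\eta_{t+1}}{\eta_t^2}\,\psi(m_{t,k})+16\varepsilon_tc_tH_{t,k}.
$$
By Lemma A.2(c) and (6),
$$\frac{P_t^+}{\eta_t}\le\frac{P_t}{\eta_t}+\hat\ell_{t,k}-c_t+4\varepsilon_tc_tH_{t,k}.$$
Sum over $t$, and use $P_1/\eta_1\le600K\beta$ and the lower bound in (5). This proves part 1.

Finally, $(1-\theta_t)/\varepsilon_t\le\eta_tc_t$. The lower bounds in Lemmas A.2(c) and A.4 therefore give $\eta_t\hat\ell_{t,k}\le P_{t+1}-P_t+6\eta_tc_t$. Sum from $s$ to $\tau$, and use $P_s\ge0$ and $P_{\tau+1}\le2/\varepsilon_\tau+8\sqrt K\le3/\varepsilon_\tau$. This proves part 4. $\blacksquare$

### A.2 Proof of Theorem 3.2

Each construction uses $n\le T$ rounds and sets all later losses to zero.

*Case $L\ge33K\Lambda$.* Here $r_\delta(L)\le3\sqrt{KL\Lambda}$. Gerchinovitz and Lattimore (2016, Theorem 1) prove the following. If $\alpha\in(0,1/4)$ and $n\ge32(K-1)\log(2/\alpha)$, then for every algorithm some loss sequence of length $n$ gives
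$$
\mathbb P\Big(R_n\ge\tfrac1{27}\sqrt{(K-1)n\log(1/(4\alpha))}\Big)\ge\alpha/2 .
$$
Take $\alpha=4\delta$ and $n=\lfloor L\rfloor$. Then $L^\star\le L$, and the claim follows.

*Case $L<33K\Lambda$.* For $L>0$ let $s=\log(e+K\Lambda/L)$. In this range $s=O(\sqrt{K\Lambda/L})$, so
$$r_\delta(L)=O\big(K+\min\{KL,K\Lambda/s\}\big).$$
It suffices to treat the two terms separately.

For the first term, which also covers $L=0$, let $n=\min\{T,\lfloor K/2\rfloor\}$. If all losses equal one, some arm is never played with probability at least $1/2$. Give this arm zero losses instead. Then $L^\star=0$, and $R_T=n$ with probability at least $1/2$.

For the second term, let
$$n=\min\Big\{T,\ \Big\lfloor\tfrac1{16}\min\{KL,K\Lambda/s\}\Big\rfloor\Big\}.$$
If $n=0$, the first term dominates, so assume $n\ge1$. On the all-ones sequence, some arm $k$ is played at most $n/K$ times in expectation. Let $\mathcal T$ be the set of rounds in which it is played, which is a function of the learner's random seed. By Markov's inequality, $|\mathcal T|\le3n/(2K)$ with probability at least $1/3$.

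Now replace the losses of arm $k$ by independent Bernoulli$(p)$ variables, with $p=\min\{1/4,L/(4n)\}$. Since $n\le K\Lambda$, we have $\log(1/p)\le\log4+s\le3s$. Consider the event that:

- $|\mathcal T|\le3n/(2K)$;
- arm $k$ has loss one in every round of $\mathcal T$;
- its total loss outside $\mathcal T$ is at most $2p(n-|\mathcal T|)$.

By independence and Markov's inequality, this event has probability at least
$$
\tfrac16p^{3n/(2K)}\ge\tfrac16e^{-9\Lambda/32}>e^{4-\Lambda}=\delta,
$$
where we used $\Lambda\ge8.6$. On this event the learner acts as on the all-ones sequence and loses $n$. Arm $k$ loses at most $3n/(2K)+2pn\le L$, and the regret is at least $(1-2p)(n-|\mathcal T|)\ge n/8$. Averaging over the losses gives a fixed sequence with $L^\star\le L$ and $\mathbb P(R_T\ge n/8)>\delta$. $\blacksquare$

### A.3 Proof of Theorem 3.3

Run only the main phase, with $\delta=1/2$, and add $\varepsilon_t/\sqrt K$ to every offset. The bound (6) on $1-Z$ increases by $2\varepsilon_t\sqrt K\le0.02$, so Lemma A.2 still applies. The proof of (1) now gives
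$$
\sum_{t=1}^T(c_t-\hat\ell_{t,k})\le132\sqrt{K\beta n_{T+1}},
$$
where $\beta$ is a universal constant. The pseudo-regret bound follows as in Theorem 3.1.

For the tail bound we use the implicit-exploration argument of Neu (2015b). Fix $N\ge n_1$. While $n_t<4N$, every offset is at least $\gamma\triangleq\sqrt{\beta/(4KN)}$. So when $I_t=k$,
$$
\gamma\hat\ell_{t,k}\le\frac{\gamma\ell_{t,k}}{q_{t,k}+\gamma\ell_{t,k}}\le\log\Big(1+\frac{\gamma\ell_{t,k}}{q_{t,k}}\Big).
$$
It follows that $\mathbb E_te^{\gamma\hat\ell_{t,k}}\le e^{\gamma\ell_{t,k}}$. By Ville's inequality, with probability at least $1-\alpha$, every $T$ with $n_T<4N$ satisfies
$$
R_{T,k}\le132\sqrt{5K\beta N}+\frac{\log(1/\alpha)}\gamma\le C\sqrt{KN}\log(e/\alpha)
$$
for a universal $C$. Take $N=L+n_1+C^2K\log^2(e/\alpha)$, so that the right side is at most $N$. The induction in (3) shows that $n_T<4N$ whenever $S_{T,k}\le L$, which proves the theorem. $\blacksquare$

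## B Omitted Details in Section 4

**Proof of Theorem 4.2.** Fix $i\ne i^\star$. Write $\mu=\mu_i$, $\Delta=\Delta_i\le1/6$ and $\nu=\mu-2\Delta\ge1/6$. Let $t_j=4^j\lceil T^{3/4}\rceil$, and let $J=\Theta(\log T)$ be the largest integer with $t_J\le T$. For $0\le j<J$, *block* $j$ is the interval $(t_j,t_{j+1}]$. Put
$$
a=\log(J/\delta),\qquad B=\lfloor a/(300\Delta^2)\rfloor .
$$
We show that on the stochastic instance, arm $i$ is played more than $BJ/8$ times in expectation. Multiplying by $\Delta_i$ and summing over $i$ then proves the theorem. Suppose instead that the expected number of plays is at most $BJ/8$.

*The adversary.* The other arms follow the stochastic instance, as does arm $i$ outside the blocks. At the start of block $j$, set $\pi=e^{-a/4}/4$ and draw an independent hidden flag $F_j\sim\mathrm{Ber}(\pi)$. While $\pi\le1/4$, draw $\ell_{t,i}$ from $\mathrm{Ber}(\nu)$ if $F_j=1$. If $F_j=0$, draw it from $\mathrm{Ber}(\nu')$, where
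$$
\nu'=\frac{\mu-\pi\nu}{1-\pi}\in[\mu,\mu+\Delta].
$$
After each play of arm $i$, multiply $\pi$ by the likelihood ratio of $\mathrm{Ber}(\nu)$ to $\mathrm{Ber}(\mu)$ at the observed loss. This ratio is at most $2$, so $\pi$ stays below one. Once $\pi>1/4$, stop updating it and use $\mathrm{Ber}(\mu)$ for the rest of the block.

By Bayes' rule and induction, $\pi$ is the probability that $F_j=1$ given the learner's observations. Each observation of arm $i$ therefore has law $\mathrm{Ber}(\mu)$ given the earlier observations. So the learner's transcript has exactly the same law as on the stochastic instance. The likelihood of the transcript factorizes over blocks. Hence, given the whole transcript, the flags are independent, and their means are the final values of $\pi$ in their blocks.

*Many blocks are quiet.* Call a block *quiet* if arm $i$ is played at most $B$ times in it and the running log-likelihood ratio of these observations stays in $[-a/4,a/4]$. In a quiet block, $\pi\in[e^{-a/2}/4,\,1/4]$ throughout.

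Each increment of the log-likelihood ratio has absolute value at most $12\Delta$. Its mean has absolute value $\mathrm{kl}(\mu,\nu)\le4\Delta^2/(\nu(1-\nu))\le29\Delta^2$. So the drift over $B$ observations is at most $a/8$. By Kolmogorov's inequality, the ratio leaves $[-a/4,a/4]$ within $B$ observations with probability at most
$$\frac{144B\Delta^2}{(a/8)^2}\le\frac{31}a\le\frac18$$
for large $T$. The expected number of blocks with more than $B$ plays is at most $J/8$. By Markov's inequality, at least $J/2$ blocks are quiet with probability at least $1/2$.

For large $T$, the probability that some quiet block has $F_j=1$ is therefore at least
$$
\tfrac12\Big(1-\exp\big(-Je^{-a/2}/8\big)\Big)=\tfrac12\Big(1-e^{-\sqrt{J\delta}/8}\Big)\ge\min\Big\{\frac14,\frac{\sqrt{J\delta}}{32}\Big\}\ge2\delta .
$$

*Such a block causes large regret.* Let $d_t$ be the mean of $c_t-\ell_{t,i}$ given the past, the flags and $I_t$. We always have $d_t\ge-2\Delta$. In a quiet block $j$ with $F_j=1$, we have $d_t\ge\Delta$ when $I_t\ne i$, and $d_t=0$ otherwise. Thus, for large $T$,
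$$
\sum_{t\le t_{j+1}}d_t\ge\Delta(3t_j-B)-2\Delta t_j\ge\Delta(T^{3/4}-B)\ge2T^{2/3},
$$
where we used $B=O(\log T/\Delta^2)$.

By the maximal Azuma–Hoeffding inequality, $R_{\tau,i}\ge\sum_{t\le\tau}d_t-T^{2/3}$ for all $\tau\le T$, except with probability $\exp(-T^{1/3}/2)<1/T\le\delta$. So $R_{\tau,i}$ reaches $T^{2/3}$ at some $\tau\le T$ with probability greater than $\delta$.

Finally, modify the adversary so that all losses are zero after the first such $\tau$. Then $\mathbb P(R_{T,i}\ge T^{2/3})>\delta$, which contradicts the hypothesis. $\blacksquare$
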